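\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zq}{\mathbb{Z}/q}

\title{A Short Proof of Universal Approximation\\ for Multi-Set Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of \citet{selby} that multi-set transformers of fixed width are universal approximators of partially permutation equivariant functions. The approximating network consists of a single sum and three rounds of table lookup, all three supplied by one lemma about the real line. It is computed exactly by blocks with one attention head of size one and two hidden nodes, and its error is measured in $L^p$ over the whole input space, for any $1\le p<\infty$. The published statement also lists $p=\infty$. We show by a separate argument that this case is false, so our proof covers every exponent for which the theorem holds.
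\end{abstract}

\section{Introduction}
A transformer applies the same weights to every element of its input. To approximate an arbitrary equivariant function, it must therefore give each element a code that identifies both the element and the input around it. This is delicate when the layers have constant width, the elements have no spare coordinates, and the error is integrated over an unbounded space. \citet{selby} work under all three restrictions in their universality theorem for the \emph{multi-set transformer}, which takes a pair of sets as input. Their argument extends the construction of \citet{yun} and depends on the estimates inside it.

This paper proves the theorem from scratch. We cut space into small cells and replace the $j$-th element by a power $\gamma_j$ of a large base, chosen according to its cell and its set. One attention block then forms
\[
    t_j=\gamma_j+2\sum_i\gamma_i .
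\]
The digits of $t_j$, halved and rounded down, count the elements of each set in each cell. The only odd digit identifies the cell and set of element $j$. Everything else the network does is a lookup in a table of one real variable, which residual layers can perform one entry at a time.

The proof works for all $1\le p<\infty$, all dimensions and all set sizes, with smaller blocks than the original theorem allows. \citet{selby} also include $p=\infty$ in their statement, although their proof passes through a proposition stated only for finite $p$. We give a counterexample to that case. It is independent of the main proof, which occupies Appendices \ref{app:attn} and \ref{app:proof}.

\section{Related Work}
We keep the plan of \citet{yun}: quantize the input, compute a \emph{contextual mapping}, and memorize the outputs. Sending out-of-range entries to a special value is also their idea. Their contextual mapping is a long sequence of selective shifts in a modified network with hardmax attention and discontinuous activations, which is then approximated by a true transformer. \citet{ks24} replace these shifts by one softmax layer, using a separation estimate for the Boltzmann operator and feedforward layers of growing width. \citet{cheng} give a general nonconstructive criterion, for compact domains and dimension at least two, building on the control theory of residual networks. \citet{alberti} and \citet{defeo} obtain uniform approximation on compact sets after enlarging the embedding dimension.

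The closest precedent for our attention step is \citet{ks25}, who memorize finite data sets by using uniform attention to compute an identifying sum $\sum_i\phi(x_i)$ and combining it with each element. Attention also serves as a sum in \citet{alberti} and \citet{jiao}. Recording a set in the digits of a sum goes back to \citet{zaheer}, and \citet{xu} do so for multisets. Our lookup lemma is in the spirit of the narrow networks of \citet{lin} and \citet{park}, and of the way \citet{ruiz} move some data points while a half-space stays fixed. Our contribution is to arrange these ideas so that one scalar lemma handles the quantization, the coding, the memorization and the unbounded domain, with no extra coordinates.

Topological obstructions to uniform approximation by narrow networks are well known; see for example \citet{johnson}, who treats activations that are limits of injective functions. The blocks considered here can fold space, and we use a different obstruction. It is modeled on the classical link between decompositions of a polynomial and its monodromy \citep{ritt}.

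\section{Method}
\subsection{Background}
Fix $d,n,m\ge1$. The two input sets are the columns of $X\in\R^{d\times n}$ and $Y\in\R^{d\times m}$. We regard $Z=(X,Y)$ as a $d\times(n+m)$ matrix, or as a point of $\R^D$ with $D=d(n+m)$. A \emph{partial permutation} $\pi$ reorders the columns within each set. A function $f$ is \emph{partially permutation equivariant} if $f(\pi Z)=\pi f(Z)$ for all such $\pi$, and \emph{partially permutation invariant} if $f(\pi Z)=f(Z)$. We write $t_+=\max(t,0)$, and $e_k$ for the $k$-th coordinate vector.

\subsection{Multi-Set Transformer}
A transformer block with $h$ heads of size $s$ and $r$ hidden nodes is given by
\begin{align*}
    \mathrm{ATTN}(X,Y)&=X+\sum_{i=1}^h W_O^iW_V^iY\,\sigma\big((W_K^iY)^TW_Q^iX\big),\\
    T(X,Y)&=\mathrm{ATTN}(X,Y)+\mathrm{FF}(\mathrm{ATTN}(X,Y)).
\end{align*}
Here $W_Q^i,W_K^i,W_V^i\in\R^{s\times d}$ and $W_O^i\in\R^{d\times s}$. The softmax $\sigma$ acts on each column, as does the network $\mathrm{FF}(x)=W_2(W_1x+b_1)_++b_2$, which has $r$ hidden nodes. The \emph{multi-set attention block} (MSAB) of \citet{selby} uses four such blocks to send $(X,Y)$ to
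\[
    \Big(X+g_x\big(T_{xx}(X,X),T_{xy}(X,Y)\big),\;\;
         Y+g_y\big(T_{yx}(Y,X),T_{yy}(Y,Y)\big)\Big).
\]
The \emph{merges} $g_x,g_y:\R^{2d}\to\R^d$ act on each column and are networks with one hidden layer of $r$ ReLU nodes. The original proof takes them to be linear maps instead, and all our results hold under either reading.

As in the proofs of \citet{yun} and \citet{selby}, layer normalization is omitted. This is necessary: if the outputs of the blocks $T$ were normalized, every network would be a bounded perturbation of the identity, and so infinitely far from every compactly supported function.

\subsection{Two Operations}\label{sec:ops}
We use MSABs in only two ways.
\begin{itemize}
    \item A \emph{row update} acts on one chosen set and one chosen row $k$. In each column $x$ of that set, it replaces $x_k$ by $x_k+\nu(x)$, where
    \[
        \nu(x)=c+a_1(u_1^Tx+b_1)_++a_2(u_2^Tx+b_2)_+ .
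    \]
    Since $t=t_+-(-t)_+$, it can in particular replace $x_k$ by any linear function of $x$.
    \item The \emph{broadcast} adds twice the sum of the first row of $Z$ to every entry of that row.
\end{itemize}
Each is a single MSAB with $h=s=1$ and $r=2$. Appendix \ref{app:attn} lists the weights.

\section{Theoretical Analysis}
Let $\mathcal F_{PPE}$ be the set of continuous, compactly supported, partially permutation equivariant maps $\R^D\to\R^D$. Let $\mathcal T_C^{h,s,r}$ be the set of finite compositions of MSABs with sizes $h,s,r$. Using entrywise norms, put
\[
    d_p(f,g)=\Big(\int_{\R^D}\|f(Z)-g(Z)\|_p^p\,dZ\Big)^{1/p},
    \qquad
    d_\infty(f,g)=\sup_Z\|f(Z)-g(Z)\|_\infty .
\]
Theorem 4.2 of \citet{selby} concerns the class $\mathcal T_C^{2,2,4}$. This class contains $\mathcal T_C^{1,1,2}$, since unused weights can be set to zero.

\begin{theorem}\label{thm:main}
    For every $f\in\mathcal F_{PPE}$, $1\le p<\infty$ and $\epsilon>0$, some network $g\in\mathcal T_C^{1,1,2}$ satisfies $d_p(f,g)\le\epsilon$. Only one of its blocks uses attention.
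\end{theorem}

Appendix \ref{app:proof} contains the proof. As in the original paper, pooling gives a result for the set $\mathcal F_{PPI}$ of continuous, compactly supported, partially permutation invariant maps $\R^D\to\R^d$.

\begin{corollary}
    For every $f\in\mathcal F_{PPI}$, $1\le p<\infty$ and $\epsilon>0$, some $g\in\mathcal T_C^{1,1,2}$ satisfies $d_p(f,\max g)\le\epsilon$, where the maximum is taken along each row.
\end{corollary}

To see this, apply Theorem \ref{thm:main} to the map $\tilde f\in\mathcal F_{PPE}$ whose columns all equal $f$. The inequality $|f_k-\max_jg_{kj}|\le\max_j|f_k-g_{kj}|$ gives $d_p(f,\max g)\le d_p(\tilde f,g)$.

Finally, the range of exponents in Theorem \ref{thm:main} cannot be extended, even with larger blocks.

\begin{theorem}\label{thm:infty}
    For any $d,n,m,h,s,r\ge1$, there are $f\in\mathcal F_{PPE}$ and $\epsilon>0$ such that $d_\infty(f,g)>\epsilon$ for every $g\in\mathcal T_C^{h,s,r}$.
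\end{theorem}

This is proved in Appendix \ref{app:infty}.

\section{Discussion and Conclusion}
Three features account for the brevity of the proof. First, uniform attention is an exact softmax and our tables are exact ReLU networks, so there is no modified architecture and no passage to a limit. Second, the codes are integers whose digits can be read off. This replaces the selective shifts and all separation estimates, and repeated elements need no special treatment. Third, a table never leaves the range of its listed values. This one property bounds the output between the cells, and it prevents cancellation in the sum, so that a single out-of-range entry makes the whole output exactly zero.

Deleting $Y$ from the argument also proves Theorem 2 of \citet{yun}, the corresponding result for one set, with one head of size one and two hidden nodes. In that setting a row update is a feedforward layer and the broadcast is an attention layer. Like the earlier constructions, ours is very deep and has very large weights, and we make no claim about efficiency. Theorem \ref{thm:infty} applies to blocks whose sizes, including those of the merges, are fixed in advance. It does not address networks with extra coordinates or with a final pooling layer.

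\begin{thebibliography}{99}
\small
\bibitem[Alberti et~al.(2023)]{alberti}
S.~Alberti, N.~Dern, L.~Thesing and G.~Kutyniok. Sumformer: Universal approximation for efficient transformers. arXiv:2307.02301, 2023.

\bibitem[Cheng et~al.(2025)]{cheng}
J.~Cheng, T.~Lin, Z.~Shen and Q.~Li. A unified framework for establishing the universal approximation of transformer-type architectures. \emph{NeurIPS}, 2025. arXiv:2506.23551.

\bibitem[de~Feo(2026)]{defeo}
F.~de~Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.

\bibitem[Deimling(1985)]{deimling}
K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem[Jiao et~al.(2025)]{jiao}
Y.~Jiao, Y.~Lai, D.~Sun, Y.~Wang and B.~Yan. Approximation bounds for transformer networks with application to regression. arXiv:2504.12175, 2025.

\bibitem[Johnson(2019)]{johnson}
J.~Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019. arXiv:1810.00393.

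\bibitem[Kajitsuka and Sato(2024)]{ks24}
T.~Kajitsuka and I.~Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? \emph{ICLR}, 2024. arXiv:2307.14023.

\bibitem[Kajitsuka and Sato(2025)]{ks25}
T.~Kajitsuka and I.~Sato. On the optimal memorization capacity of transformers. \emph{ICLR}, 2025. arXiv:2409.17677.

\bibitem[Lin and Jegelka(2018)]{lin}
H.~Lin and S.~Jegelka. ResNet with one-neuron hidden layers is a universal approximator. \emph{NeurIPS}, 2018. arXiv:1806.10909.

\bibitem[Park et~al.(2021)]{park}
S.~Park, C.~Yun, J.~Lee and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021.

\bibitem[Ritt(1922)]{ritt}
J.~F.~Ritt. Prime and composite polynomials. \emph{Trans. Amer. Math. Soc.}, 23:51--66, 1922.

\bibitem[Ruiz-Balet and Zuazua(2023)]{ruiz}
D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 65:735--773, 2023.

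\bibitem[Selby et~al.(2022)]{selby}
K.~A.~Selby, A.~Rashid, I.~Kobyzev, M.~Rezagholizadeh and P.~Poupart. Learning functions on multiple sets using multi-set transformers. \emph{UAI}, 2022. arXiv:2206.15444.

\bibitem[van~den~Dries(1998)]{vdd}
L.~van~den~Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Wilkie(1996)]{wilkie}
A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\bibitem[Xu et~al.(2019)]{xu}
K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.

\bibitem[Yun et~al.(2020)]{yun}
C.~Yun, S.~Bhojanapalli, A.~S.~Rawat, S.~J.~Reddi and S.~Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020. arXiv:1912.10077.

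\bibitem[Zaheer et~al.(2017)]{zaheer}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~J.~Smola. Deep sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Attention Derivation}\label{app:attn}
We check that the operations of Section \ref{sec:ops} are MSABs. Take both merges to be
\[
    (a,b)\mapsto(a_k-b_k)\,e_k=\big((a_k-b_k)_+-(b_k-a_k)_+\big)\,e_k ,
\]
which is both a linear map and a network with two hidden nodes. All weights not mentioned below are zero. A block $T$ with zero weights returns its first argument.

For a row update on $X$, give $T_{xx}$ the feedforward layer $\mathrm{FF}(x)=\nu(x)e_k$. Then $g_x$ returns $\nu(x)e_k$ and $g_y$ returns $0$, as required. For a row update on $Y$, use $T_{yx}$ instead.

For the broadcast, take $k=1$ and $W_V=e_1^T$ in all four blocks. Put $W_O=2ne_1$ in $T_{xx},T_{yx}$ and $W_O=-2me_1$ in $T_{xy},T_{yy}$. Let $S_X,S_Y$ be the sums of the first rows of $X,Y$. Since $W_Q=0$, the softmax is uniform, so the first pair of blocks adds $2S_X$ to the first row and the second pair adds $-2S_Y$. Both merges therefore return $2(S_X+S_Y)e_1$.

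\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
Call a map $\R\to\R$ \emph{simple} if it has the form $t\mapsto t+c+a_1(u_1t+b_1)_++a_2(u_2t+b_2)_+$. Row updates can apply any composition of simple maps to any row of either set. We need one lemma about such compositions.

\begin{lemma}\label{lem:table}
    Let $J_1,\dots,J_L$ be disjoint nonempty closed intervals, with points and half-lines allowed, and let $v_1,\dots,v_L\in\R$. Some composition of simple maps equals $v_i$ on $J_i$ for every $i$ and takes all its values in $[\min_iv_i,\max_iv_i]$.
\end{lemma}

We call such a composition a \emph{table} and specify it by its entries $J_i\mapsto v_i$. The lemma is proved in Section \ref{app:table}, after the construction.

\subsection{Construction of the Contextual Mapping}
Choose $R>0$ so that $f$ vanishes outside $\Omega=(-R,R)^D$, and let $K\ge2$ be an integer. Divide $[-R,R]$ into $K$ equal closed intervals and shrink each about its midpoint by the factor $1-1/K$. This gives disjoint closed intervals $I_0,\dots,I_{K-1}\subset(-R,R)$. A \emph{cell} is a product $I_{a_1}\times\dots\times I_{a_d}$, and its \emph{number} is $\sum_ka_kK^{k-1}$. An input $Z$ is \emph{regular} if each of its columns lies in a cell. In that case $\bar Z$ denotes the result of moving each column to the center of its cell. Put
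\[
    N=K^d,\qquad B=2\max(n,m)+2,\qquad M=B^{2N},
\]
so that the cells are numbered $0,\dots,N-1$. The network begins with three steps.

\begin{enumerate}
    \item \emph{Number the cells.} Apply to every row of both sets the table
    \[
        I_a\mapsto a\quad(0\le a<K),\qquad(-\infty,-R]\mapsto N,\qquad[R,\infty)\mapsto N .
    \]
    Then replace $x_1$ by $\sum_kK^{k-1}x_k$ in every column. If the column lay in a cell, $x_1$ is now the number of that cell. If it lay outside $(-R,R)^d$, then $x_1\ge N$, because the table is nonnegative.

    \item \emph{Pass to powers of $B$.} Apply to the first rows the following tables, where $a=0,\dots,N-1$:
    \[
        \text{in }X:\quad\{a\}\mapsto B^a,\quad[N,\infty)\mapsto M;
        \qquad
        \text{in }Y:\quad\{a\}\mapsto B^{N+a},\quad[N,\infty)\mapsto M .
    \]
    Call the resulting entries $\gamma_1,\dots,\gamma_{n+m}$. They are nonnegative for every input.

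    \item \emph{Broadcast.} The first entry of column $j$ becomes $t_j(Z)=\gamma_j+2\sum_i\gamma_i$.
\end{enumerate}

If $Z\notin\Omega$, then some $\gamma_i$ equals $M$, so $t_j(Z)\ge M$ for every $j$.

Now let $Z$ be regular. In the sum defining $t_j(Z)$, the power $B^a$ occurs twice for each column of $X$ in cell $a$, the power $B^{N+a}$ occurs twice for each column of $Y$ in cell $a$, and $\gamma_j$ occurs once more. These multiplicities are less than $B$, so they are the base-$B$ digits of $t_j(Z)$. In particular $t_j(Z)<M$. Halving the digits and rounding down recovers $\bar Z$ up to a partial permutation, and the only odd digit gives the set and cell of column $j$.

Consequently, if $t_j(Z)=t_{j'}(Z')$ for regular $Z,Z'$, some partial permutation takes $\bar Z$ to $\bar Z'$ and position $j$ to position $j'$. Equivariance then gives $f(\bar Z)_{:,j}=f(\bar Z')_{:,j'}$. Hence the formula
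\[
    v\big(t_j(Z)\big)=f(\bar Z)_{:,j}\qquad(Z\text{ regular},\ 1\le j\le n+m)
\]
defines a function $v:E\to\R^d$ on a set $E\subset\{0,\dots,M-1\}$.

\subsection{Value Mapping and Error}
To finish the network $g$, copy the first row into all the others, and then apply to row $k$ of both sets, for each $k$, the table
\[
    \{t\}\mapsto v(t)_k\quad(t\in E),\qquad[M,\infty)\mapsto0 .
\]
Outside $\Omega$ we have $g=0=f$. On regular inputs we have $g(Z)=f(\bar Z)$, so each entry of the error is at most
\[
    \omega_K=\sup\big\{\|f(Z)-f(Z')\|_\infty:\|Z-Z'\|_\infty\le R/K\big\}
\]
in absolute value. The remaining inputs make up a fraction $1-(1-1/K)^D\le D/K$ of $\Omega$. On them, the range bound for the last tables gives $\|g(Z)\|_\infty\le\mu$, where $\mu=\sup_Z\|f(Z)\|_\infty$. Therefore
\[
    d_p(f,g)^p\le D(2R)^D\Big(\omega_K^p+\frac DK(2\mu)^p\Big).
\]
Since $f$ is uniformly continuous, the right side tends to $0$ as $K\to\infty$. The network consists of row updates and one broadcast, so it lies in $\mathcal T_C^{1,1,2}$ and uses attention in only one block. \qed

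\subsection{Proof of Lemma \ref{lem:table}}\label{app:table}
Number the intervals from left to right, and let $\alpha=\min_iv_i$ and $\beta=\max_iv_i$. Pick $t_0\in J_1$ and first apply $t\mapsto\max(t,t_0)+c=t+c+(t_0-t)_+$, with $t_0+c>\beta$. The images of the intervals are disjoint closed intervals in the same order. We may thus assume that each $J_i$ has a left endpoint $l_i>\beta$.

Choose $b_i<l_i$ greater than $\beta$ and than every point of $J_1,\dots,J_{i-1}$. The simple map
\[
    \tau_i(t)=t+(\lambda_i-1)(t-b_i)_+-\lambda_i(t-l_i)_+,
    \qquad\lambda_i=\frac{v_i-b_i}{l_i-b_i},
\]
is the identity on $(-\infty,b_i]$ and equals $v_i$ on $[l_i,\infty)$. Apply $\tau_L,\dots,\tau_1$ in this order. A point of $J_i$ stays fixed until $\tau_i$ sends it to $v_i$, and it stays fixed afterwards because $v_i\le\beta$. Finally, clip to $[\alpha,\beta]$ with $t\mapsto t+(\alpha-t)_+-(t-\beta)_+$. \qed

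\section{Proof of Theorem \ref{thm:infty}}\label{app:infty}
The target will wrap a neighborhood of a circle $q$ times around, for a large prime $q$. A uniform approximation must glue the $q$ sheets together. Because $q$ is prime, a single block must glue all of them, and a block of fixed size cannot do so. We use two standard results.

\begin{enumerate}
    \item \emph{Brouwer degree} \citep[Chapter 1]{deimling}. For an open ball $V\subset\R^D$, a continuous map $G:\overline V\to\R^D$ and $y\notin G(\partial V)$, there is an integer $\deg(G,V,y)$, which is zero if $y\notin G(V)$. It is unchanged when $G$, $y$ and the center of $V$ vary continuously subject to $y\notin G(\partial V)$. By Borsuk's theorem, it is odd if $V$ is centered at $0$, $G$ is odd and $y=0$.

    \item \emph{Uniform finiteness} (\citealp{wilkie}; \citealp[Chapter 3]{vdd}). If $S\subset\R^a\times\R^b$ is first-order definable in $(\R,+,\cdot,<,\exp)$, then the number of connected components of $\{y:(x,y)\in S\}$ is bounded independently of $x$.
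\end{enumerate}

An MSAB of the given sizes is a fixed expression in its weights and input, built from arithmetic, $\exp$ and $t\mapsto t_+$. By the second result, there is a number $N_0$ such that every fiber of every such block has at most $N_0$ connected components. Fix a prime $q>N_0$.

\subsection{Construction of the Target}
Since $D\ge2$, we can write $\R^D=\mathbb C\times\R^{D-2}$, with Euclidean norm $|\cdot|$. Define
\[
    F(\zeta,x)=(\zeta^q,x),\qquad
    \theta(\zeta,x)=(e^{2\pi i/q}\zeta,x),\qquad
    \eta=\tfrac1{10}\sin(\pi/q).
\]
Let $C=\{(\zeta,0):|\zeta|=1\}$, and put
\[
    A=\{z:\operatorname{dist}(z,C)\le\tfrac12\},\qquad
    U=\{z:\operatorname{dist}(z,C)<\eta\}.
\]
Both sets are $\theta$-invariant, and $U$ is connected. Write $V(z)$ for the open ball of radius $3\eta$ about $z$. Its closure lies in $A$ when $z\in U$.

Call a continuous map $G:A\to\R^D$ \emph{admissible} if $G(z')=G(z)$ implies $|z'-\theta^az|<\eta$ for some $a\in\Zq$. Distinct points of a $\theta$-orbit in $A$ are at least $10\eta$ apart. An admissible map therefore satisfies, for every $a$,
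\begin{equation}\label{eq:gap}
    G(z')=G(z)\quad\Longrightarrow\quad
    |z'-\theta^az|<\eta\ \text{ or }\ |z'-\theta^az|>9\eta .
\end{equation}
The fibers of $F$ are exactly the orbits. By compactness, there is $\epsilon_0>0$ such that $|F(z)-F(z')|>2\epsilon_0$ whenever $z,z'\in A$ and $\min_a|z'-\theta^az|\ge\eta$. Every continuous map within $\epsilon_0$ of $F$ on $A$ is thus admissible.

Choose $z^*\in\R^D$ whose columns are pairwise more than $4$ apart. Let $f_0$ be continuous, vanish outside the ball of radius $2$ about $z^*$, and satisfy $f_0(z^*+z)=F(z)$ for $|z|\le3/2$. The images of this ball under the partial permutations are disjoint. Hence
\[
    f(Z)=\sum_\pi\pi^{-1}f_0(\pi Z)
\]
belongs to $\mathcal F_{PPE}$ and satisfies $f(z^*+z)=F(z)$ for $z\in A$.

\subsection{The Glued Sheets Form a Group}
\begin{lemma}\label{lem:group}
    Let $G$ be admissible.
    \begin{enumerate}
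        \item The integer $\delta_a(G)=\deg(G,V(\theta^az),G(z))$ does not depend on $z\in U$.
        \item For each $z\in U$, we have $\delta_a(G)\ne0$ if and only if $G(z')=G(z)$ for some $z'$ with $|z'-\theta^az|<\eta$.
        \item The set $H(G)=\{a:\delta_a(G)\ne0\}$ is a subgroup of $\Zq$.
    \end{enumerate}
\end{lemma}

\begin{proof}
The degree is defined by \eqref{eq:gap}, and Property 1 follows because $U$ is connected.

For Property 2, put $u=\theta^az$. A nonzero degree gives $z'\in V(u)$ with $G(z')=G(z)$, and \eqref{eq:gap} gives $|z'-u|<\eta$. Conversely, suppose that such a $z'$ exists. Adapting the usual proof of invariance of domain, consider
\[
    \Phi_t(x)=G(u+x)-G\big((1-t)z'+t(u-x)\big),\qquad|x|\le3\eta,\quad0\le t\le1 .
\]
Both arguments of $G$ lie in $\overline{V(u)}$, and their difference is $(1+t)x+(1-t)(u-z')$. When $|x|=3\eta$, this difference has norm between $2\eta$ and $6\eta$, so $\Phi_t(x)\ne0$ by \eqref{eq:gap}. The degree of $\Phi_0$ at $0$ is $\delta_a(G)$, and $\Phi_1$ is odd. Hence $\delta_a(G)$ is odd.

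For Property 3, note that $0\in H(G)$ by Property 2. Let $a,b\in H(G)$ and $z\in C$. There is $z'$ with $|z'-\theta^az|<\eta$ and $G(z')=G(z)$. Since $z'\in U$, there is also $z''$ with $|z''-\theta^bz'|<\eta$ and $G(z'')=G(z)$. Then $|z''-\theta^{a+b}z|<2\eta$, and \eqref{eq:gap} improves this bound to $\eta$. Thus $a+b\in H(G)$, which suffices in a finite group.
\end{proof}

\subsection{One Block Glues All the Sheets}
Suppose that $g=c_L\circ\dots\circ c_1$ is a composition of MSABs of the given sizes with $d_\infty(f,g)\le\epsilon_0/\sqrt D$. For $0\le j\le L$, define $G_j(z)=c_j\circ\dots\circ c_1(z^*+z)$ on $A$. The map $G_L$ is within $\epsilon_0$ of $F$, so it is admissible. Every $G_j$ is then admissible, because points identified by $G_j$ are also identified by $G_L$.

Since $G_0$ is injective, $H(G_0)=\{0\}$. The straight-line homotopy from $G_L$ to $F$ consists of admissible maps, so it preserves each $\delta_a$, and $H(G_L)=H(F)=\Zq$. As $q$ is prime, there is an index $j$ with
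\[
    H(G_{j-1})=\{0\},\qquad H(G_j)=\Zq .
\]
Fix $z\in C$ and put $w=G_j(z)$. For each $a\in\Zq$, Lemma \ref{lem:group} gives $z_a\in U$ with $|z_a-\theta^az|<\eta$ and $G_j(z_a)=w$. The points $y_a=G_{j-1}(z_a)$ all lie in the fiber $c_j^{-1}(w)$. By \eqref{eq:gap} applied to $G_j$, this fiber avoids $G_{j-1}(\partial V(z_a))$. The function
\[
    \chi_a(y)=\deg\big(G_{j-1},V(z_a),y\big)
\]
is therefore constant on each connected component of the fiber.

We have $\chi_a(y_a)=\delta_0(G_{j-1})\ne0$. Now let $b\ne a$. Since $H(G_{j-1})=\{0\}$, admissibility and Property 2 show that every preimage of $y_b$ under $G_{j-1}$ lies within $\eta$ of $z_b$. As $|z_a-z_b|>8\eta$, no such preimage lies in $V(z_a)$, and so $\chi_a(y_b)=0$. The $q$ points $y_a$ thus lie in different components of $c_j^{-1}(w)$, which contradicts $q>N_0$. This proves the theorem with $\epsilon=\epsilon_0/\sqrt D$. \qed

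\end{document}
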